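# The Communication Cost of High-Accuracy Event-Triggered Distributed Estimation in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered consensus can keep the nodes of a sensor network close to their average measurement, provided that the measurements are differentiable. We treat white measurement noise and ask how many transmissions a given accuracy requires. The plant is linear and may be unstable. The graph is connected and undirected, broadcasts carry real vectors without delay, and the nodes share the model, the graph, a clock and a random seed. As $K\to0$, we determine up to a universal factor the least broadcast rate that keeps every node within root-mean-square distance $K$ of the centralized steady-state Kalman-Bucy estimate. Up to that factor, the graph enters only through its fractional domination number. For sensors of equal strength, the factor tends to one as the minimum degree grows. For $N$ such sensors and a fixed state dimension, enforcing the same accuracy on almost every sample path costs order $N$ times more.

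## 1. Introduction

A sensor network can reconstruct a state that none of its nodes observes alone. When neighbors communicate continuously, consensus filters approach the centralized Kalman-Bucy filter as their gain increases (Battilotti et al., 2020; Perez-Salesa et al., 2025). When they communicate only at events, accuracy is paid for in transmissions, and one would like to know the lowest possible price.

Our starting point is Proposition 1 of Perez-Salesa et al. (2023). It states that an event-triggered consensus algorithm eventually tracks the average measurement within a tunable bound $K$. It assumes a bound on derivatives of the measurements, which excludes white noise. It does not bound the state estimation error, and it does not relate $K$ to the number of events.

Other network results also give sufficient conditions. Kia et al. (2015) bound the tracking error and the inter-event times for smooth signals. Y. Liu et al. (2026) obtain exponential convergence with a minimum inter-event time for noise-free plants. Q. Liu et al. (2019) and Yan et al. (2024) prove mean-square boundedness in continuous and discrete time, respectively. Trimpe (2017) bounds the distance to a centralized estimator over a shared bus, and Meister et al. (2024) compare two particular triggering rules for noisy integrators. Optimal trade-offs are known for a single sensor observing a Wiener process (Åström and Bernhardsson, 2002; Henningsson, 2012; Thelander Andrén et al., 2017; Guo and Kostina, 2019). For counting on a star network, Huang et al. (2012) show that deterministic guarantees cost more than probabilistic ones. We know of no matching upper and lower bounds for Kalman-Bucy filtering on a general graph.

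We provide such bounds in the limit of high accuracy. Our first algorithm has a minimum inter-event time and attains a mean-square accuracy at a rate within a universal factor of the optimum, on every connected graph. Our second algorithm gives a pathwise bound of the kind stated by Perez-Salesa et al. (2023), from time zero and without their assumption. Its rate has the optimal order for sensors of equal strength and fixed state dimension. The lower bounds cover nonlinear and interactive protocols, including those that convey information through timing or silence. Unlike the algorithm of Perez-Salesa et al. (2023), ours use knowledge of the graph and a common clock.

### 1.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\Delta$ for the Laplace operator, and $a_+=\max\{a,0\}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to0$ with the plant, sensors and graph fixed. They are uniform in time.

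## 2. Problem Statement

The state $x(t)\in\mathbb R^n$ and the integrated measurements obey
$$dx=Ax\,dt+B\,dw,\qquad dy_i=C_ix\,dt+R_i^{1/2}dv_i,\qquad y_i(0)=0,$$
for $i\in\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Here $R_i\succ0$, $w$ is a Wiener process of intensity $W$, the $v_i$ are standard Wiener processes, and $x(0)$ is Gaussian with mean $x_0$. All these random elements are independent. The nodes form a connected undirected graph with neighbor sets $\mathcal N_i$.

**Assumption 1.** The pair $(A,[C_1^\top,\dots,C_N^\top]^\top)$ is detectable and $(A,BW^{1/2})$ is stabilizable.

Let $Z=\sum_iC_i^\top R_i^{-1}C_i$, and let $P$ be the stabilizing solution of $AP+PA^\top+BWB^\top=PZP$. Then $F=A-PZ$ is Hurwitz. The centralized steady-state filter is
$$d\hat x=F\hat x\,dt+\sum_iG_iR_i^{-1/2}dy_i,\qquad G_i=PC_i^\top R_i^{-1/2},\qquad \hat x(0)=x_0.\tag{1}$$
We call $\sigma_i=\|G_i\|_F$ the *strength* of sensor $i$. We put $\sigma^2=\sum_i\sigma_i^2$ and exclude the trivial case $\sigma=0$.

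A *protocol* is defined as follows, with all maps measurable. The nodes share the model, the graph, a clock and an independent random seed. A transmission is a real vector heard immediately by all neighbors of the sender. The *history* of a node lists the time, sender and content of each transmission that it has sent or heard.

From the seed and its history, node $i$ proposes a stopping time of $y_i$, possibly infinite and no earlier than the last entry. It also proposes a message determined by $y_i$ up to that time. The earliest proposal is executed, with ties broken by index. The histories are then updated and the procedure repeats. Several transmissions may occur at one instant, and each is counted. Almost surely, only finitely many occur in bounded time. The estimate $\hat x_i(t)$ is any function of the seed, the history of node $i$ and $y_i$ up to time $t$.

Let $f_i(T)$ be the expected number of transmissions of node $i$ in $[0,T]$, divided by $T$. The total rate and the error are
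$$\mathcal F=\limsup_{T\to\infty}\sum_if_i(T),\qquad \mathcal E=\max_i\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\hat x-\hat x_i\|^2dt.$$
If $x(0)$ has covariance $P$, then $\mathbb E\|x-\hat x_i\|^2=\operatorname{tr}P+\mathbb E\|\hat x-\hat x_i\|^2$. Thus $\mathcal E$ is the excess over the optimal estimation error.

Let $\mathcal F_2(K)$ be the infimum of $\mathcal F$ over protocols with $\mathcal E\le K^2$. Let $\mathcal F_\infty(K)$ be the infimum over protocols such that, for some constant $T_0$, almost surely
$$\|\hat x(t)-\hat x_i(t)\|\le K\qquad\forall i\in\mathcal V,\ \forall t\ge T_0.\tag{2}$$
Our goal is to determine these two rates for small $K$.

## 3. Distributed Estimation by Event-Triggered Consensus

### 3.1 Reduction to a Consensus Problem

We split (1) into local filters, in the spirit of Yan et al. (2024). To keep the local signals bounded in mean square, we subtract a common prediction
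$$r(t)=e^{A(t-k)}\hat x(k),\qquad k=(\lfloor t\rfloor-1)_+.$$
Starting from $\zeta_i(0)=0$, $z_i(0)=0$ and $\bar x(0)=x_0$, node $i$ computes
$$d\zeta_i=R_i^{-1/2}(dy_i-C_ir\,dt),\qquad dz_i=Fz_i\,dt+G_i\,d\zeta_i,\qquad \dot{\bar x}=F\bar x+PZr.$$
Summing these equations gives $\hat x=\bar x+z$, where $z=\sum_iz_i$. Node $i$ will form an estimate $\hat z_i$ of $z$ and output $\hat x_i=\bar x+\hat z_i$. Hence $\hat x-\hat x_i=z-\hat z_i$.

To compute $r$, the nodes need $z(k)$ by time $k+1$ for each integer $k$. They obtain it by an *exact summation*: partial sums are passed up a spanning tree, and the total is passed down. This takes at most $2N$ transmissions per unit time.

We have $d\zeta_i=b_i\,dt+dv_i$ with $b_i=R_i^{-1/2}C_i(x-r)$. Since $F$ is Hurwitz, $x-\hat x$ is centered Gaussian with bounded covariance. The same holds for $x-r$, because $t-k\le2$, and therefore for $z_i$. Thus
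$$\sup_t\mathbb E\big(\|b_i(t)\|^4+\|z_i(t)\|^4\big)<\infty.\tag{3}$$
These processes do not depend on the seed or on the design parameters below.

### 3.2 Consensus with a Mean-Square Guarantee

**Trigger.** For a matrix $G$, define $M\succeq0$ and $s(G)=\operatorname{tr}M$ by
$$4M^2+2\operatorname{tr}(M)M=G^\top G.$$
Explicitly, if $G^\top G$ has eigenvalues $\lambda_k$, then $M$ has the same eigenvectors and eigenvalues $(\sqrt{s^2+4\lambda_k}-s)/4$. Here $s$ is the unique nonnegative number equal to the sum of these values. Up to scaling, this is the equation of the optimal single-loop trigger (Henningsson, 2012; Thelander Andrén et al., 2017).

Taking traces gives
$$\|G\|_F^2/6\le s(G)^2\le\|G\|_F^2/2,\tag{4}$$
with equality on the left when $G$ has rank one. The function $V(u)=u^\top Mu$ satisfies
$$\tfrac12\Delta V=s,\qquad \tfrac12\Delta(V^2)=\|Gu\|^2\le6sV,\qquad\|Mu\|^2\le sV.\tag{5}$$
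Let $V_i$ and $s_i$ correspond to $G_i$, and put
$$S=\sum_is_i,\qquad S_*=S-\min_is_i.$$

The algorithm has parameters $\delta,\ell>0$ and $0<h\le1/2$. Let $\tau_t^i$ be the last event of node $i$ up to time $t$, and let $u_i(t)=\zeta_i(t)-\zeta_i(\tau^i_t)$. Events occur at all multiples of $\ell$ and whenever $V_i(u_i)$ reaches $\delta$. An event only refreshes the sample $q_i(t)=z_i(\tau_t^i)$. Transmissions are scheduled separately.

**Backbone.** The fractional domination number of the graph is
$$\gamma=\min\Big\{\sum_j\omega_j:\ \omega\ge0,\ \sum_{j\in\mathcal N_i\cup\{i\}}\omega_j\ge1\ \ \forall i\Big\}.$$
Fix a minimizer $\omega\in[0,1]^N$. We combine randomized rounding with a standard way of connecting dominating sets (cf. Duchet and Meyniel, 1982).

Take a maximal set $\mathcal P$ of nodes at mutual distance at least 3. Their closed neighborhoods are disjoint, so $|\mathcal P|\le\gamma$. Every node is within distance 2 of $\mathcal P$, so the members of $\mathcal P$ nearest to two adjacent nodes are within distance 5. Hence $|\mathcal P|-1$ paths of length at most 5 join $\mathcal P$ into a connected *core* of at most $5\gamma$ nodes. Fix a root in the core.

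Divide the real line into slots of length $h$, with a uniformly random offset. In each slot, the seed selects every node $j$ independently with probability $\omega_j$. The *backbone* of the slot consists of the core and a shortest path from each selected node to $\mathcal P$. It is connected and has expected size at most $7\gamma$.

A node is *covered* if it belongs to the backbone or is adjacent to it. Node $i$ is uncovered with probability at most $\prod_{j\in\mathcal N_i\cup\{i\}}(1-\omega_j)\le1/e$.

**Transmissions.** A slot has five instantaneous phases, spaced by $h/5$, with the first at its start.

1. Each covered node $j$ computes the increment of $q_j$ since the start of the previous slot that covered it. If $j$ is outside the backbone and the increment is nonzero, it sends the increment, addressed to one backbone neighbor.
2. The backbone sums all these increments along a spanning tree. The root adds the result to a running total.
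3. Every backbone node broadcasts the total, starting from the root. Each covered node $i$ adopts it as $\hat z_i$.
4. If this is the first slot to start after an integer $k$, the upward pass of the exact summation of $z(k)$ takes place.
5. In the same case, the downward pass takes place.

The total and all $\hat z_i$ start at zero. Slots starting before time zero are idle, and $z_j,\zeta_j,u_j,q_j$ are zero at negative times. A node transmits at most once per phase, so its transmissions are at least $h/5$ apart.

### 3.3 Consensus with a Pathwise Guarantee

The second algorithm uses the parking rule of linear probing (Konheim and Weiss, 1966). Set
$$\delta=\frac K{3N},\qquad h=\frac{N\delta^2}{6\sigma^2},\qquad c_j=1+\Big\lfloor\frac{N\sigma_j^2}{\sigma^2}\Big\rfloor.$$
Node $j$ has $c_j$ storage places, and $\sum_jc_j\le2N$. Number the nodes by first visit in a depth-first tour of a spanning tree. The tour has $2(N-1)$ hops and splits into $N$ *legs*, where leg $j$ runs from node $j$ to node $j+1$ modulo $N$.

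At each time $kh$, an exact summation sets every $\hat z_i$ to $z(kh)$, all places are emptied, and every node has an event.

Strictly between these times, node $j$ has an event whenever $u_j(t)=z_j(t)-z_j(\tau_t^j)$ reaches norm $\delta$. It then creates a *packet* containing this increment. The packet is relayed along the tour and stored at the first of the nodes $j,j+1,\dots$ that has a free place. If it completes the tour without being stored, it is flooded, using at most $N$ transmissions, and every node adds it to $\hat z_i$.

## 4. Main Results

**Theorem 1.** *Consider the model of Section 2 under Assumption 1, with the plant, sensors and graph fixed.*

*(a) As $K\to0$,*
$$\max\Big\{S_*^2,\ \frac{\gamma\sigma^2}6\Big\}-o(1)\ \le\ K^2\mathcal F_2(K)\ \le\ \big(S+7\sigma\sqrt\gamma\big)^2+o(1).$$
*The two constants differ by a factor below 370. The upper bound is achieved with a positive minimum time between the transmissions of each node.*

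*(b) For all sufficiently small $K$,*
$$\frac1{15n}\max_i\Big(\sum_{j\ne i}\sigma_j^{2/3}\Big)^3\ \le\ K^2\mathcal F_\infty(K)\ \le\ 200N^2\sigma^2.$$

*(c) If all $\sigma_i$ are equal and the graph has minimum degree $d$, then*
$$\Big(1-\frac1N\Big)^2-o(1)\le\frac{K^2\mathcal F_2(K)}{S^2}\le\Big(1+\frac{18}{\sqrt{d+1}}\Big)^2+o(1).$$
*In this case $N\sigma^2/6\le S^2\le N\sigma^2/2$, while the lower bound in (b) is at least $N^2\sigma^2/(120n)$.*

**Proof.** The bounds in (a) and (b) are Propositions 1–3 below. Since $S\le2S_*$, the ratio in (a) is at most $(2+7\sqrt6)^2<370$. For (c), use (4), $S_*\ge(1-1/N)S$, $\gamma\le N/(d+1)$ and $N-1\ge N/2$. ∎

### 4.1 Performance of the Algorithms

**Proposition 1.** *Let Assumption 1 hold. In Section 3.2, let $\delta$ and $h$ be fixed positive multiples of $K^2$, and let $\ell=K^{3/2}$. Then*
$$\mathcal F\le\frac S\delta+\frac{14\gamma}h+o(K^{-2}),\qquad\mathcal E\le\delta S+3.1\,\sigma^2h+o(K^2).\tag{6}$$
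*In particular, let $\Lambda=S+7\sigma\sqrt\gamma$, $\delta=K^2/\Lambda$ and $h=2\delta\sqrt\gamma/\sigma$. Then $K^2\mathcal F\le\Lambda^2+o(1)$, and $\mathcal E\le K^2$ for small $K$.*

**Proof.** Fix a block $[t_0,t_0+\ell)$, with $t_0$ a multiple of $\ell$. Let $\nu_j$ count the threshold events of node $j$ in the block.

*Rate.* Apply Itô's formula to $V_j(u_j)$ between events. By (3) and (5),
$$\delta\,\mathbb E\nu_j\le\big(s_j+O(\sqrt\delta)\big)\ell.$$
Each phase-1 transmission can be charged to a distinct event, so phase 1 has rate at most $S/\delta+O(1/K)+N/\ell$. Phases 2 and 3 have rate at most $14\gamma/h$. Phases 4 and 5 have rate at most $2N$. This proves the first bound in (6).

*Delays.* Fix a node $i$. By construction, $\hat z_i(t)=\sum_jq_j(t-D_j)$. The delays $D_j$ depend only on the seed and on $t$, and their law does not depend on $t$. Going backwards from $t$, the delay $D_j$ is at most the sum of:

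- the time to the last phase 3, with mean $h/2$;
- the further time to a phase 3 in which $i$ is covered, with mean at most $h/(e-1)$;
- the time $2h/5$ to the start of that slot;
- the time to the start of the last strictly earlier slot covering $j$, with mean at most $he/(e-1)$.

Hence $\mathbb ED_j\le3.1h$, and $D_j/h$ has geometric tails.

The sample $q_j(t-D_j)$ is at most $D_j+\ell$ old at time $t$. By (3), the integral of $Fz_j$ over this period has $L^2$ norm $O(\ell)=o(K)$. Up to such terms, $z(t)-\hat z_i(t)$ equals
$$\Phi(t)=\sum_jG_j\big[\zeta_j(t)-\zeta_j(t-D_j)+u_j(t-D_j)\big].$$
By (3) and (5), $\mathbb E\|\Phi(t)\|^4=O(K^4)$.

Let $\Omega_t=\{\max_jD_j\le t-t_0\}$. The average of $\mathbb P(\Omega_t^c)$ over the block is $O(h/\ell)=o(1)$. By Cauchy-Schwarz, $\Omega_t^c$ contributes $o(K^2)$ to the block average of $\mathbb E\|\Phi\|^2$.

*Removing the drift.* Since $t_0$ is an event, $\Phi(t)1_{\Omega_t}$ depends only on the seed and on the increments of $\zeta=(\zeta_j)_j$ in the block.

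For a standard Wiener process $v$ and an adapted drift $b$, the law of $v+\int b\,dt$ has relative entropy at most $\frac12\mathbb E\int\|b\|^2dt$ with respect to Wiener measure (Lehec, 2013). By (3) and Pinsker's inequality, the increments of $\zeta$ in the block are within total variation $O(\sqrt\ell)$ of a standard Wiener process.

Let $\mathbb E_0$ denote expectation when these increments are replaced by such a process, independent of the seed. The fourth moment of $\Phi1_{\Omega_t}$ is also $O(K^4)$ under $\mathbb E_0$. A maximal coupling and Cauchy-Schwarz give
$$\mathbb E\big[\|\Phi\|^21_{\Omega_t}\big]=\mathbb E_0\big[\|\Phi\|^21_{\Omega_t}\big]+O(K^2\ell^{1/4}).$$

*The Wiener case.* Fix a seed in $\Omega_t$. Under $\mathbb E_0$, the summands of $\Phi$ are independent. They are centered because the trigger is symmetric. Moreover, $\zeta_j(t)-\zeta_j(t-D_j)$ is independent of $u_j(t-D_j)$. Integrating over the block, and using that the law of $D_j$ does not depend on $t$, we obtain
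$$\int\mathbb E_0\big[\|\Phi\|^21_{\Omega_t}\big]dt\le3.1\sigma^2h\ell+\sum_j\mathbb E_0\int\|G_ju_j\|^2dt.$$
Let $\bar V_j\le\delta$ be the left limit of $V_j(u_j)$ at the end of the block. Itô's formula and (5) give
$$\mathbb E_0\int\|G_ju_j\|^2dt=\mathbb E_0\big[\delta^2\nu_j+\bar V_j^2\big]\le\delta\,\mathbb E_0\big[\delta\nu_j+\bar V_j\big]=\delta s_j\ell.$$
This proves (6).

For the stated parameters, the leading terms in (6) are $\Lambda^2/K^2$ and $K^2(S+6.2\sigma\sqrt\gamma)/\Lambda$. The latter is a fixed fraction of $K^2$, smaller than one. ∎

**Proposition 2.** *For arbitrary continuous signals $z_j$, the algorithm of Section 3.3 satisfies $\|z(t)-\hat z_i(t)\|\le K$ for all $i$ and all $t\ge0$. For the signals of Section 3.1, under Assumption 1, it therefore achieves (2) with $T_0=0$. Moreover, $\mathcal F\le200N^2\sigma^2/K^2$ for small $K$.*

**Proof.** By continuity, there are finitely many events in bounded time. The error $z-\hat z_i$ is the sum of the stored packets and the $N$ residuals $u_j$. These are at most $3N$ vectors of norm at most $\delta$, which proves the error bound.

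Fix a period of length $h$, and let $\nu_j$ count the packets created in it by node $j$. For a set $I$ of nodes, the subscript $I$ denotes summation over $I$. Itô's formula for $\|u_j\|^2/\delta^2$ gives
$$\nu_j\le\mu_j+\frac{\sigma_j^2h}{\delta^2}+\frac2\delta\int\|Fz_j+G_jb_j\|\,dt,\qquad\mu_j=\frac2{\delta^2}\int u_j^\top G_j\,dv_j.$$
The second term is at most $c_j/6$. The third has mean $O(h/\delta)=O(K)$.

Since the $v_j$ are independent, $\mu_I$ has quadratic variation at most $2c_I/3$. Hence $\mathbb Ee^{\mu_I}\le e^{c_I/3}$. Using $a_+\le e^{a-1}$ and $c_I\ge|I|$, we get
$$\mathbb E(\nu_I-c_I)_+\le\mathbb Ee^{\mu_I-5c_I/6-1}+O(K)\le e^{-1-|I|/2}+O(K).\tag{7}$$

A packet is flooded only if all places are full, so $(\nu_{\mathcal V}-c_{\mathcal V})_+$ packets are flooded. By (7), this number has mean at most $e^{-2}+O(K)$. Each such packet costs at most $3N$ transmissions.

Let $X_j$ count the packets that traverse leg $j$ and are eventually stored. If $X_j>0$, then node $j$ is full, so
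$$X_j\le X_{j-1}+\nu_j-c_j.$$
Some $X_k$ vanishes, because the node that stores the last stored packet had a free place until then. Summing backwards from $j$ to the first vanishing term gives $X_j\le(\nu_I-c_I)_+$ for some cyclic interval $I$ ending at $j$. Thus
$$\mathbb EX_j\le\sum_{k\ge1}e^{-1-k/2}+O(K)\le0.57+O(K).$$

Including the exact summation, a period costs at most $2N+1.14N+3e^{-2}N+O(K)$ transmissions on average. This is at most $3.6N$ for small $K$. Since $1/h=54N\sigma^2/K^2$, and computing $r$ adds a rate of at most $2N$, the claim follows. ∎

**Remark 1.** The first claim can be applied to the informational measurements of Perez-Salesa et al. (2023), divided by $N$, whenever they are continuous. It yields the error bound of their Proposition 1 for any prescribed $K$, with no transient and no derivative bound. This algorithm has no minimum inter-event time. Proposition 3(c) shows that this is unavoidable under white noise.

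### 4.2 Lower Bounds for Arbitrary Protocols

A receiver may move its estimate while the sender is silent. The first lemma shows that this cannot beat the constant $s(G)$. It adapts the majorization method of Hajek et al. (2008) and Lipsa and Martins (2011), one coordinate at a time. Put
$$a_1=\|G\|_F/3,\qquad a_2=s(G)^2.$$

**Lemma 1.** *Let $v$ be a standard Wiener process for some filtration, $\tau$ a bounded stopping time, and $m$ a deterministic measurable path. For $p\in\{1,2\}$,*
$$\mathbb E\int_0^\tau\|Gv(t)-m(t)\|^pdt\ge a_p(\mathbb E\tau)^{1+p/2}.$$

**Proof.** We may assume $G\neq0$. First let $m=0$. For $p=2$, (5) and Jensen's inequality give
$$\mathbb E\int_0^\tau\|Gv\|^2dt=\mathbb E\big[V(v(\tau))^2\big]\ge(s\,\mathbb E\tau)^2.$$
For $p=1$, we have $\frac12\Delta\|Gu\|^3\le3\|G\|_F^2\|Gu\|$. Therefore
$$3\|G\|_F^2\,\mathbb E\int_0^\tau\|Gv\|\,dt\ge\mathbb E\|Gv(\tau)\|^3\ge\big(\|G\|_F^2\,\mathbb E\tau\big)^{3/2}.$$

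For general $m$, project $m$ onto the range of $G$ and use a singular value decomposition. This reduces the claim to a diagonal invertible $G$ and $m=G\mu$. Let $\tau\le T$, fix $\rho\ge0$ and $L>0$, and define
$$\varphi(\xi)=\rho-\min\{\|G\xi\|^p,L\},\qquad J(\mu)=\sup_{\tau'\le T}\mathbb E\int_0^{\tau'}\varphi(v-\mu)\,dt,$$
where the supremum is over stopping times. We claim that $J(\mu)\le J(0)$.

Let $\beta=T/k$, and let $g$ be the density of $v(\beta)$. Set
$$\varphi_l(\xi)=\int_{l\beta}^{(l+1)\beta}\varphi(\xi-\mu(t))\,dt,\qquad U_k=0,\qquad U_l=(\varphi_l+g*U_{l+1})_+.$$
This is dynamic programming for the stopping problem on the grid. Since $\varphi$ is bounded and Lipschitz, rounding stopping times up to the grid gives $U_0(0)=J(\mu)+O(\sqrt\beta)$ as $k\to\infty$.

Let $\mu'$ be $\mu$ with its first coordinate set to zero, and define $\varphi'_l,U'_l$ accordingly. These functions are even in $\xi_1$ and nonincreasing in $|\xi_1|$, since the recursion preserves this property.

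For $E\subset\mathbb R$ of finite measure, let $E^*$ be the centered interval of the same measure. Write $U\preccurlyeq U'$ if
$$\int_EU\,d\xi_1\le\int_{E^*}U'\,d\xi_1$$
for all such $E$ and all values of the other coordinates. We have $\varphi_l\preccurlyeq\varphi_l'$, since for each $t$ the integrands differ by a translation in $\xi_1$. The relation is preserved by sums. It is also preserved by positive parts, as one sees by replacing $E$ with $E\cap\{U>0\}$.

Suppose that $U_{l+1}\preccurlyeq U'_{l+1}$. We check that convolution with $g$ preserves the relation. In the other coordinates, convolution only averages inequalities. In the first, let $g_1$ be the marginal density, let $\psi=g_1*1_E$, and let $\psi^*$ be the symmetric decreasing rearrangement of $\psi$. Then
$$\int\psi\,U_{l+1}\,d\xi_1\le\int\psi^*U_{l+1}'\,d\xi_1\le\int(g_1*1_{E^*})\,U'_{l+1}\,d\xi_1.$$
The first inequality follows by decomposing $\psi$ into its level sets. For the second, Riesz's rearrangement inequality (Lieb and Loss, 2001, Chapter 3) states that
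$$\int_{E'}g_1*1_E\le\int_{(E')^*}g_1*1_{E^*}$$
for all $E'$ of finite measure. Hence $\int_I\psi^*\le\int_Ig_1*1_{E^*}$ for every centered interval $I$, including $\mathbb R$. The level sets of $U'_{l+1}\ge0$ are such intervals, which gives the second inequality.

By induction, $U_0\preccurlyeq U_0'$. Both functions are continuous, so $U_0(0)\le U_0'(0)$, and hence $J(\mu)\le J(\mu')$. Repeating this for each coordinate proves the claim.

Combining the claim with the case $m=0$ gives
$$\rho\,\mathbb E\tau-\mathbb E\int_0^\tau\|Gv-m\|^pdt\le\sup_{y\ge0}\big(\rho y-a_py^{1+p/2}\big)+\mathbb E\int_0^T(\|Gv\|^p-L)_+dt.$$
Let $L\to\infty$, and choose $\rho$ so that the supremum is attained at $y=\mathbb E\tau$. ∎

**Lemma 2.** *Let $v$ be a standard Wiener process for a filtration $(\mathcal H_t)$, and let $\eta(t)=\int_0^te^{F(t-t')}G\,dv(t')$. Let $0=\theta_0\le\theta_1\le\cdots$ be stopping times tending to infinity. Suppose that $m$ agrees on each $[\theta_k,\theta_{k+1})$ with an $\mathcal H_{\theta_k}$-measurable path. Let $T$ be a multiple of $\ell$, and let $f=\mathbb E\#\{k\ge1:\theta_k\le T\}/T$. Then, for $p\in\{1,2\}$,*
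$$\Big(\frac1T\int_0^T\mathbb E\|\eta-m\|^pdt\Big)^{1/p}\ge\frac{a_p^{1/p}}{\sqrt{f+1/\ell}}-C\ell,$$
*where $C^2=\sup_t\mathbb E\|F\eta(t)\|^2<\infty$.*

**Proof.** Insert the multiples of $\ell$ among the $\theta_k$ and truncate all times at $T$. Then $\sum_k\mathbb P(\theta_k<T)\le T(f+1/\ell)$.

On $[\theta_k,\theta_{k+1})$, let $\tilde\eta(t)=\eta(\theta_k)+G(v(t)-v(\theta_k))$. Then $\|\eta(t)-\tilde\eta(t)\|\le\int_{(t-\ell)_+}^t\|F\eta\|$, which has $L^p$ norm at most $C\ell$.

Let $Y_k=\mathbb E[\theta_{k+1}-\theta_k\mid\mathcal H_{\theta_k}]$. It vanishes unless $\theta_k<T$, and $\sum_k\mathbb EY_k=T$. Apply Lemma 1 conditionally on $\mathcal H_{\theta_k}$, and then Hölder's inequality:
$$\mathbb E\int_0^T\|\tilde\eta-m\|^pdt\ge a_p\sum_k\mathbb E\,Y_k^{1+p/2}\ge a_pT(f+1/\ell)^{-p/2}.$$
Minkowski's inequality completes the proof. ∎

The next lemma is a continuous-time form of the rectangle property from communication complexity (see Bar-Yossef et al., 2004). Let $\Xi$ consist of the seed and the entire trajectory $x$. Let $\mathcal T_t$ be the $\sigma$-field generated by $\Xi$ and all transmissions in the network up to time $t$.

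**Lemma 3.** *For every protocol and every $t$, the paths $v_1,\dots,v_N$ are conditionally independent given $\mathcal T_t$.*

**Proof.** The paths are independent given $\Xi$. Reveal the transmissions one at a time, recording a blank once none remains up to time $t$. Suppose that the conditional law is a product after $k$ entries. Given $\Xi$ and these entries, the proposal of each node $j$ is a function of $v_j$ alone.

If the next entry comes from node $j$, it conditions $v_j$ on the value of its proposal. It conditions every other $v_i$ on the event that the proposal of $i$ loses to that value. A blank conditions every $v_i$ on proposing a time after $t$. In both cases each factor is conditioned separately, so the law remains a product.

These $\sigma$-fields increase to $\mathcal T_t$, and martingale convergence gives the result. ∎

**Proposition 3.** *Let Assumption 1 hold.*

*(a) Every protocol with $\mathcal E\le K^2$ has $K^2\mathcal F\ge\max\{S_*^2,\gamma\sigma^2/6\}-o(1)$, uniformly over protocols.*

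*(b) For small $K$, every protocol satisfying (2) has $K^2\mathcal F\ge(\sum_{j\ne i}\sigma_j^{2/3})^3/(15n)$ for every $i$.*

*(c) For any finite $K$, no protocol satisfying (2) keeps the transmissions of every node at least a fixed time $\underline\tau>0$ apart.*

**Proof.** By (1), $\hat x=\chi+\sum_j\eta_j$, where $\chi$ is a function of $\Xi$ and $\eta_j(t)=\int_0^te^{F(t-t')}G_j\,dv_j(t')$. Set
$$m_j(t)=\mathbb E[\eta_j(t)\mid\mathcal T_t],\qquad\varepsilon_j=\eta_j-m_j.$$
We take $m_j$ to be a measurable function of $t$, $\Xi$ and the transmissions up to $t$.

Fix $i$, and condition on $\mathcal T_t$ and $v_i$. Then $\hat x-\hat x_i$ is a constant plus $\sum_{j\ne i}\varepsilon_j$. By Lemma 3, these summands are independent and centered. In particular,
$$\mathbb E\|\hat x(t)-\hat x_i(t)\|^2\ge\sum_{j\ne i}\mathbb E\|\varepsilon_j(t)\|^2.\tag{8}$$

Lemma 2 applies to $\eta_j$ and $m_j$. To see this, let $\mathcal H_t^j$ be generated by $\Xi$, the entire paths $v_k$ for $k\neq j$, and $v_j$ up to time $t$. Let the $\theta_k$ be the transmission times of node $j$. Until $\theta_{k+1}$, the network evolves as if $j$ had been muted after its $k$th transmission. That evolution is $\mathcal H^j_{\theta_k}$-measurable.

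Take $\ell=K^{3/2}$, let $T$ be a sufficiently large multiple of $\ell$, and put $\tilde f_j=f_j(T)+1/\ell$. We may assume that these are finite. Since $N/\ell=o(K^{-2})$, it suffices to bound $\sum_j\tilde f_j$ from below.

*(a)* For large $T$, the root-mean-square error of every node on $[0,T]$ is at most $K+\ell$. By (8), Lemma 2 and the triangle inequality,
$$\sum_{j\ne i}\frac{s_j^2}{\tilde f_j}\le K_1^2\quad\forall i,\qquad K_1=K+C'\ell,\tag{9}$$
where $C'$ is a sufficiently large constant independent of the protocol. Choose $i$ with the smallest $s_i$. Cauchy-Schwarz then gives $\sum_j\tilde f_j\ge S_*^2/K_1^2$. Since $N\ge2$, (9) and (4) also give
$$\tilde f_i\ge\frac{\sigma_i^2}{6K_1^2}\quad\forall i.\tag{10}$$

Now fix any $i$, and regard all other nodes as a single sensor, with $v=(v_j)_{j\ne i}$ and $G=[G_j]_{j\ne i}$. Let $\mathcal H_t$ be generated by $\Xi$, the entire path $v_i$, and $v$ up to time $t$. Let the $\theta_k$ be the transmission times of the neighbors of $i$.

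Between these times, $m=\hat x_i-\chi-\eta_i$ follows a path known at the last of them. Lemma 2 and (4) give
$$\sum_{j\in\mathcal N_i}\tilde f_j\ge\frac{\sigma^2-\sigma_i^2}{6K_1^2}.$$
Adding (10) shows that the weights $6K_1^2\tilde f_j/\sigma^2$ are feasible in the definition of $\gamma$. Hence $\sum_j\tilde f_j\ge\gamma\sigma^2/(6K_1^2)$. Finally, $K_1/K\to1$.

*(b)* Let $t\ge T_0$ and $\xi\in\mathbb R^n$. Given $\mathcal T_t$ and $v_i$, the independent variables $\xi^\top\varepsilon_j$, $j\ne i$, have a sum confined to an interval of length $2K\|\xi\|$. The diameters of their supports therefore add up to at most $2K\|\xi\|$. A centered variable has mean absolute value at most half this diameter, so
$$\sum_{j\ne i}\mathbb E|\xi^\top\varepsilon_j|\le K\|\xi\|.$$
Averaging over a standard Gaussian $\xi$ yields $\sum_{j\ne i}\mathbb E\|\varepsilon_j\|\le K\sqrt{\pi n/2}$.

The interval $[0,T_0]$ is negligible for large $T$, since $\mathbb E\|\varepsilon_j\|$ is bounded. Lemma 2 with $p=1$ gives
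$$\sum_{j\ne i}\sigma_j\tilde f_j^{-1/2}\le3K\sqrt{\pi n/2}+O(\ell).$$
By Hölder's inequality,
$$\Big(\sum_{j\ne i}\sigma_j^{2/3}\Big)^3\le\Big(\sum_{j\ne i}\sigma_j\tilde f_j^{-1/2}\Big)^2\sum_j\tilde f_j.$$
The claim follows because $9\pi/2<15$.

*(c)* Suppose that such a protocol exists. Take $j$ with $\sigma_j>0$ and $i\ne j$. There are $t>T_0$ and an event $\Omega\in\mathcal H^j_{t-\underline\tau/2}$ of positive probability on which $j$ is silent during $(t-\underline\tau/2,t]$.

Indeed, if $j$ almost surely never transmits after $T_0$, take $t>T_0+\underline\tau$ and the whole space. Otherwise, for a suitable $t$, take the event that $j$ transmits in $(t-\underline\tau,t-\underline\tau/2]$.

On $\Omega$, the estimate $\hat x_i(t)$ is determined by $\mathcal H^j_{t-\underline\tau/2}$. Given this $\sigma$-field, $\hat x(t)$ is Gaussian with nonzero covariance. The error is therefore unbounded, which contradicts (2). ∎

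**Remark 2.** The best minimum inter-event time $\underline\tau$ compatible with $\mathcal E\le K^2$ has order $K^2/\sigma^2$ on every graph. For the upper bound, choose $i$ with the smallest $\sigma_i$ in (9), and use (4) and $f_j(T)\le1/\underline\tau+1/T$. This gives $\underline\tau\le(12+o(1))K^2/\sigma^2$. Conversely, take $\delta=K^2/(2S)$ and $h=K^2/(7\sigma^2)$ in (6). For small $K$, this achieves $\mathcal E\le K^2$ with $\underline\tau=K^2/(35\sigma^2)$ and $K^2\mathcal F\le2\Lambda^2+o(1)$.

**Remark 3.** Call a protocol time-triggered if its transmission times depend only on the seed. For such a protocol, the proof uses Lemma 1 only with deterministic $\tau$, where it holds with $a_2=\|G\|_F^2/2$. Hence
$$K^2\mathcal F\ge\tfrac12\max_i\Big(\sum_{j\ne i}\sigma_j\Big)^2-o(1).$$
For scalar sensors of equal strength, this is asymptotically three times the optimal rate, when first $K\to0$ and then the minimum degree grows.

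## 5. Analytical Example

Take the planar tracking model of Perez-Salesa et al. (2023), which consists of two double integrators driven by unit white noise. Let $N$ be even. Half of the sensors measure each position coordinate, with $R_i=NR/2$ and $R=0.01$.

On each axis, the Riccati equation gives $P_{11}^2=2R^{3/2}$ and $P_{12}^2=R$. Therefore
$$\sigma^2=2(1+2\sqrt R)=2.4,\qquad\sigma_i^2=2.4/N,\qquad S^2=0.4N.$$

For small $K$ and large minimum degree, accuracy $K$ in mean square requires about $0.4/K^2$ broadcasts per node and unit time. The algorithm of Section 3.2 attains this value in the limit, while time-triggered protocols need at least about $1.2/K^2$.

For the pathwise bound, every connected graph satisfies
$$0.04\,\frac{(N-1)^3}N\le K^2\mathcal F_\infty(K)\le480N^2$$
for small $K$. The load per node thus grows linearly in $N$.

The graph matters more when few nodes carry information. Suppose that one node takes both measurements, each with noise intensity $R$, and that the others take none. Then $K^2\mathcal F_2(K)$ has order $\gamma$. This is of order 1 on a star and of order $N$ on every graph of bounded degree. A bounded-degree expander therefore has the same order of cost as a path, despite its much larger algebraic connectivity.

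## 6. Conclusions

We have determined, up to a universal factor, the broadcast rate needed to reproduce the Kalman-Bucy estimate to high mean-square accuracy at every node of a connected graph. For sensors of equal strength, the constant becomes exact as the minimum degree grows. For such sensors and fixed state dimension, a pathwise guarantee costs order $N$ times more.

The rate results take $K\to0$ with the network fixed, and they assume delay-free real-valued messages. The exact constant on sparse graphs, and the pathwise rate for very unequal sensors, remain open.

## References

Åström, K.J. and Bernhardsson, B. (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE Conference on Decision and Control*.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

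Battilotti, S., Cacace, F., d'Angelo, M., and Germani, A. (2020). Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems. *Automatica*, 122.

Duchet, P. and Meyniel, H. (1982). On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 13.

Guo, N. and Kostina, V. (2019). Optimal causal rate-constrained sampling of the Wiener process. arXiv:1909.01317.

Hajek, B., Mitzel, K., and Yang, S. (2008). Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm. *IEEE Transactions on Information Theory*, 54(2).

Henningsson, T. (2012). *Stochastic Event-Based Control and Estimation*. PhD thesis, Lund University.

Huang, Z., Yi, K., and Zhang, Q. (2012). Randomized algorithms for tracking distributed count, frequencies, and ranks. *ACM Symposium on Principles of Database Systems*. arXiv:1108.3413.

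Kia, S.S., Cortés, J., and Martínez, S. (2015). Distributed event-triggered communication for dynamic average consensus in networked systems. *Automatica*, 59.

Konheim, A.G. and Weiss, B. (1966). An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14(6).

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3).

Lieb, E.H. and Loss, M. (2001). *Analysis*, 2nd edition. American Mathematical Society.

Lipsa, G.M. and Martins, N.C. (2011). Remote state estimation with communication costs for first-order LTI systems. *IEEE Transactions on Automatic Control*, 56(9).

Liu, Q., Wang, Z., He, X., and Zhou, D.H. (2019). Event-based distributed filtering over Markovian switching topologies. *IEEE Transactions on Automatic Control*, 64(4).

Liu, Y., Li, X., and Li, S. (2026). Distributed observers with dynamic event-triggered communication. arXiv:2604.10596.

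Meister, D., Aurzada, F., Lifshits, M.A., and Allgöwer, F. (2024). Time- versus event-triggered consensus of a single-integrator multi-agent system. *Nonlinear Analysis: Hybrid Systems*, 101494.

Perez-Salesa, I., Aldana-Lopez, R., and Sagues, C. (2023). Event-triggered consensus for continuous-time distributed estimation. *22nd IFAC World Congress*. arXiv:2310.18150.

Perez-Salesa, I., Aldana-Lopez, R., and Sagues, C. (2025). ODEFTC: Optimal distributed estimation based on fixed-time consensus. *Information Fusion*, 116, 102783.

Thelander Andrén, M., Bernhardsson, B., Cervin, A., and Soltesz, K. (2017). On event-based sampling for LQG-optimal control. *IEEE Conference on Decision and Control*.

Trimpe, S. (2017). Event-based state estimation: An emulation-based approach. arXiv:1703.08342.

Yan, J., Mo, Y., and Ishii, H. (2024). A framework for distributed estimation with limited information and event-based communications. *IEEE Transactions on Automatic Control*, 69(6).
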